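\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\llog}{\lesssim_{\log}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries Optimal rates of convergence of neural network regression estimates with few learned inner weights}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Neural networks with fixed hidden layers suffer from the curse of dimensionality in hierarchical composition models, whereas least squares estimates with freely chosen weights do not. We determine the whole trade-off between these two extremes. We consider all estimates which are linear in the responses once $n^\tau$ bits have been learned from the data. For compositions of $K$-variate functions of smoothness $p\ge1$ in any dimension $d>K$, we find the optimal rate of these estimates for every $\tau>0$, up to a logarithmic factor. For $d\ge 2K$ it equals the minimax rate if and only if $n^\tau\ge W^{p/(2p-1)}$, where $W=n^{K/(2p+K)}$ is the size of a rate optimal network. Thus, for large $p$, the number of inner weights which have to be learned is about the square root of the size of the network. For projection pursuit with $r$ terms we show that selecting among $I$ linear fits multiplies the effective sample size by $I^{1/r}$, until the univariate rate is reached. The upper bounds hold for arbitrary design distributions, and the lower bounds need no complexity assumption.

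\section{Introduction}

The success of deep learning is commonly attributed to feature learning, i.e., to the adaptation of the hidden layers to the observed responses. We study how much of this adaptation is necessary in nonparametric regression.

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed with values in $[0,1]^d\times\R$, set $m(x)=\EXP\{Y|X=x\}$, and assume
\begin{equation}\label{noise}
\EXP\{\exp((Y-m(X))^2/4)\,|\,X\}\le 2\quad\text{a.s.}
\end{equation}
The risk of an estimate $m_n$ based on the $n$ observations is $\EXP\int|m_n-m|^2\,d\PROB_X$. We use the following notion of smoothness.

\begin{definition}
Let $p=q+s$ with $q\in\N_0$ and $0<s\le1$. For $g:\R^K\to\R$ let $\|g\|_{(p)}$ be the smallest $C$ such that all partial derivatives of $g$ of order at most $q$ are bounded by $C$, and those of order $q$ are H\"older continuous with exponent $s$ and constant $C$. We call $g$ \textbf{$(p,C)$-smooth} if $\|g\|_{(p)}\le C$.
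\end{definition}

By Stone (1982), the minimax rate for smooth functions of $d$ variables is $n^{-2p/(2p+d)}$. Faster rates require structure, and we consider two standard models.

\begin{definition}
\textbf{a)} The \textbf{hierarchical composition model} $\HH=\HH(d,K,V,p,C)$ consists of all $m=\sum_{v=1}^V b_vh_v$, where
\[
h_v(x)=g_v(z_v(x)),\qquad z_v(x)=A_v\,(x,h_1(x),\dots,h_{v-1}(x))^T .
\]
Here $g_v:\R^K\to\R$ is $(p,C)$-smooth, and $b_v$ and the entries of $A_v\in\R^{K\times(d+v-1)}$ lie in $[-C,C]$.

\textbf{b)} The \textbf{projection pursuit model} $\PP=\PP(d,r,p,C)$ consists of all $m(x)=\sum_{l=1}^r g_l(a_l^Tx)$ with unit vectors $a_l\in\R^d$ and $(p,C)$-smooth $g_l:\R\to\R$.
\end{definition}

Projection pursuit regression goes back to Friedman and Stuetzle (1981). The class $\HH$ contains the nested additive models of Horowitz and Mammen (2007). It also contains the models of Bauer and Kohler (2019), Schmidt-Hieber (2020) and Kohler and Langer (2021) when all components have the same order and smoothness. These articles obtain the rate $n^{-2p/(2p+K)}$, up to logarithmic factors, by nonlinear least squares over all parameters.

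At the other extreme are estimates which are linear in $Y_1,\dots,Y_n$, such as kernel ridge regression and networks in which only the output layer is fitted. Limitations of linear methods were established by Barron (1993), Donoho and Johnstone (1998), Hayakawa and Suzuki (2020) and Suzuki and Nitanda (2021), among others. Recent separations between fixed and learned features are due to Barzilai (2026) and to Ganguli and Constantinescu (2026).

Our starting point is Braun, Kohler and Krzy\.zak (2019), who proposed an intermediate method for projection pursuit. They draw the inner weights of a network independently of the data, compute the output weights by ridge regression, repeat this about $n^{rd/(2p+1)}$ times, and keep the best fit. A Taylor expansion lets the output layer correct inaccurate directions. Their estimate achieves the univariate rate up to a logarithmic factor, although its hidden layers receive only $O(\log n)$ bits of information about the responses.

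This raises the following question. Which rate can be achieved with a given number of repetitions, or with a given number of learned inner weights? The next definition covers both versions of the question, without restricting the architecture.

\begin{definition}\label{def3}
An estimate is \textbf{$I$-linear} if
\[
m_n(x)=w_{\hat\omega,0}(x)+\sum_{i=1}^n w_{\hat\omega,i}(x)\,Y_i .
\]
The functions $w_{\omega,i}$ $(1\le\omega\le I)$ may depend on $X_1,\dots,X_n$ and on a random variable $Z$ independent of the data. The index $\hat\omega$ is an arbitrary measurable function of the data and $Z$. For a class $\mathcal M$ of functions set
\[
R_n(\mathcal M,I)=\inf_{m_n\ I\text{-linear}}\ \sup\ \EXP\int|m_n-m|^2\,d\PROB_X ,
\]
where the supremum is over all distributions satisfying (\ref{noise}) and $m\in\mathcal M$.
\end{definition}

Selecting among $I$ kernel ridge estimates gives an $I$-linear estimate. So does the method above with $I$ repetitions, before its final truncation. Another example is a network of arbitrary width and depth whose output weights are fitted by ridge regression. If $L$ of its inner weights are trained, by any method, and stored with $b$ bits each, then it is $2^{bL}$-linear. Hence $\log I$ measures the amount of feature learning.

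Our first main result determines $R_n(\HH,\lfloor\exp(n^\tau)\rfloor)$ for every $\tau>0$, up to a logarithmic factor. The exponent of the rate is a piecewise linear function of $\tau$. It starts at $2p/(2p+d)$, so polynomially many repetitions do not improve it at all. For $d\ge2K$ it reaches $2p/(2p+K)$ exactly at
\[
n^\tau=W^{p/(2p-1)},\qquad W=n^{K/(2p+K)} .
\]
Our second main result determines $R_n(\PP,I)$ for all $I$. It shows that, up to logarithmic factors, $n^{r(d-1)/(2p+1)}$ repetitions are necessary and sufficient for the univariate rate.

Approximation by one of $I$ linear spaces is the subject of the nonlinear Kolmogorov widths of Temlyakov (1998), cf.\ also Bonito et al.\ (2021), and our proofs amount to bounds on these widths. For the upper bounds we combine the Taylor correction of Braun, Kohler and Krzy\.zak (2019), a relative of Le Cam's one-step estimates, with the sparse products of Smolyak (1963). Local approximation of compositions on anisotropic windows appears in Juditsky, Lepski and Tsybakov (2009). For the lower bounds we use the blowing-up property of product measures (cf.\ Marton (1986)). It shows that a space which approximates an exponentially small fraction of certain random compositions must approximate most of them.

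We write $z_+=\max\{z,0\}$ and $T_\beta z=\max\{\min\{z,\beta\},-\beta\}$. The constants $c_1,c_2,\dots$ and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the parameters of the model and on $\tau$. The notation $a\llog b$ means $a\lesssim(\log n)^c\,b$ for such a constant $c$. The sample size $n$ is always sufficiently large. A number is called dyadic if it belongs to $\{1,2,4,\dots\}$.

Section \ref{se2} contains the estimate and the result for hierarchical composition models. Projection pursuit is treated in Section \ref{se3}, and all proofs are in Section \ref{se4}.

\section{A regression estimate with few learned inner weights}\label{se2}

In this section $p\ge1$, $C\ge1$ and $d>K$. The estimate has two parameters: a resolution $H\in\{1,\dots,n\}$ for the learned inner weights, and a target accuracy $\varepsilon\in[1/n,1]$.

\subsection{Definition of the network architecture}\label{arch}

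Let $\varphi$ be the $K$-fold tensor product of the B-spline of degree $q+2$ with knots $0,1,\dots,q+3$. For $M\ge1$ set
\[
\Phi_M=\{z\mapsto\varphi(Mz-k)\,z^\beta\;:\;k\in\Z^K,\ \beta\in\N_0^K,\ |\beta|\le q\}.
\]
We associate a coarse model with each $m\in\HH$. First round the entries of all $A_v$ towards zero to multiples of $n^{-p}$. Since the $g_v$ are Lipschitz continuous, this changes $m$ by $O(1/n)$. Next multiply each $g_v$ by a fixed smooth function with compact support which equals one on $[-C(d+VC),C(d+VC)]^K$. This does not change $m$ on $[0,1]^d$. We keep the names $A_v,g_v,z_v,h_v$ for the modified objects. Now set
\begin{equation}\label{coarse}
\tilde g_v(z)=\sum_{k\in\Z^K}\varphi(Hz-k)\,\tilde P_{v,k}(z),
\end{equation}
where $\tilde P_{v,k}$ is the Taylor polynomial of $g_v$ of degree $q$ at $k/H$, with its coefficients rounded in the same way.

Let $\omega$ be the list of these $O(H^K)$ coefficients and of the entries of the $A_v$. These are the learned inner weights. The set $\Omega$ of all lists arising from $\HH$ satisfies
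\begin{equation}\label{card}
\log|\Omega|\le c_1H^K\log n .
\end{equation}
The list $\omega$ determines the functions
\[
\tilde z_v(x)=A_v\,(x,\tilde h_1(x),\dots,\tilde h_{v-1}(x))^T,\qquad \tilde h_v=\tilde g_v(\tilde z_v).
\]
Put $k^*=(q+1)^V$. We define $\F_\omega$ as the linear space of functions on $[0,1]^d$ spanned by $\tilde h_1,\dots,\tilde h_V$ and by the following products.

\medskip\noindent\textbf{Case A:} $\varepsilon\ge H^{-p^2}$. We take all
\begin{equation}\label{featA}
\Psi\cdot\prod_{i=1}^k\phi_i(\tilde z_{v_i}),\qquad 1\le k\le k^*,\quad \phi_i\in\Phi_{HL_i}.
\end{equation}
Here $\Psi$ is a product of at most $k^*$ functions $(\partial^\alpha\tilde g_v)(\tilde z_v)$ with $|\alpha|\le q$. The $L_i$ are dyadic and satisfy
\begin{equation}\label{admA}
\prod_{i=1}^k(HL_i)^{j_i-p}>\varepsilon\quad\text{for some } j_1,\dots,j_k\in\{0,\dots,q\}\text{ with }\sum_{i=1}^k j_i\le k-1 .
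\end{equation}

\noindent\textbf{Case B:} $\varepsilon<H^{-p^2}$. We set $\ell=\varepsilon^{1/p}H^{p-1}$ and take all
\begin{equation}\label{featB}
\Lambda\cdot\Psi\cdot\prod_{i=1}^k\phi_i(\tilde z_{v_i}),\qquad 0\le k\le k^*,\quad\phi_i\in\Phi_{L_i/\ell}.
\end{equation}
Here $\Lambda(x)=\prod_{i=1}^d(1-|x^{(i)}/\ell-y^{(i)}|)_+$ for some $y\in\Z^d$, and $\Psi$ is a monomial of degree at most $qk^*$ in the components of $\tilde z_1,\dots,\tilde z_V$. The $L_i$ are dyadic with $\prod_iL_i\le H^{p-1}$.

\medskip
B-splines are linear combinations of truncated powers, and products can be expressed by squares. Hence all these functions are computed by one network of bounded depth with activation functions $z_+$ and $z^2$. Its weights are fixed in advance, except for the entries of $\omega$.

\subsection{Choice of the inner and the output weights}\label{est}

Split the sample into two halves and set $\beta_n=\log n$. On the first half, minimize $\sum_i|T_{\beta_n}Y_i-f(X_i)|^2$ over $\omega\in\Omega$ and $f\in\F_\omega$ with $\|f\|_\infty\le\beta_n$. Let $(\hat\omega,\hat f)$ be a minimizer. This fixes the inner weights.

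The output weights are computed from the second half. For $x\in[0,1]^d$ let $f_x\in\F_{\hat\omega}$ minimize
\[
\sum_{i}|Y_i-f(X_i)|^2+|f(x)|^2,
\]
and set $m_n(x)=f_x(x)$. This form of regularization is taken from Vovk (2001). The fitted values of a linear least squares problem are unique and linear in the responses, so $m_n$ is $|\Omega|$-linear.

\subsection{Rate of convergence}

For $j\in\N$ set $d_j=\min\{d,(j+1)K\}$. For $1\le j\le q$ and $t\ge0$ set
\[
\kappa_j=(j+1)(p-1)+1,\quad u_j(t)=\frac{(1-(2\kappa_j+d_j)t)_+}{2(p-j)+K},\quad \gamma_j(t)=2\kappa_jt+2(p-j)u_j(t).
\]
With $t_0=1/(2p^2+d+(p-1)K)$ we define
\begin{equation}\label{gamma}
\gamma(t)=\begin{cases}
\dfrac{2p}{2p+d}\,\big(1+(p-1)(d-K)\,t\big)& \text{if } t<t_0,\\[3mm]
\min\left\{\dfrac{2p}{2p+K},\ 2p^2t,\ \gamma_1(t),\dots,\gamma_q(t)\right\}&\text{if } t\ge t_0 .
\end{cases}
\end{equation}

\begin{theorem}\label{th1}
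Let $p\ge1$, $C\ge1$ and $d>K\ge1$, and let $V\ge2j^*+2^{j^*}$, where $j^*=\max\{q,\lceil d/K\rceil\}$. Let $\tau>0$ and $I_n=\lfloor\exp(n^\tau)\rfloor$. Then
\[
n^{-\gamma(\tau/K)}\ \lesssim\ R_n(\HH,I_n)\ \llog\ n^{-\gamma(\tau/K)} .
\]
The upper bound holds for every $V\in\N$ and is achieved by the estimate above for suitable $H$ and $\varepsilon$. The lower bound holds already for uniformly distributed $X$ and independent standard normal noise.
\end{theorem}

\begin{corollary}\label{co1}
Assume in addition $d\ge2K$. Then $R_n(\HH,I_n)\llog n^{-2p/(2p+K)}$ if and only if
\[
\tau\ \ge\ \frac{p}{2p-1}\cdot\frac{K}{2p+K}.
\]
\end{corollary}

\noindent\textbf{Remark 1.} For $\varepsilon=n^{-p/(2p+K)}$ and $H=\lceil\varepsilon^{-1/(2p-1)}\rceil$, condition (\ref{admA}) forces $k=1$. The network then has $O(W)$ weights, where $W=n^{K/(2p+K)}$, and only $O(W^{p/(2p-1)})$ of its inner weights are learned. The exponent $2p-1$ comes from the product of the error $H^{-p}$ in an inner function and the error $H^{1-p}$ in the derivative of an outer function. The lower bound shows that no choice of features removes this product at the minimax level of variance.

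\medskip\noindent\textbf{Remark 2.} For $p=2$, $K=1$ and $d=10$ the exponent has five pieces:
\[
\begin{array}{c|ccccc}
\tau&(0,\frac1{19}]&[\frac1{19},\frac1{11}]&[\frac1{11},\frac18]&[\frac18,\frac2{15}]&[\frac2{15},\infty)\\[1mm]\hline
\rule{0pt}{4mm}\gamma&\frac27(1+9\tau)&8\tau&\frac23(1+\tau)&6\tau&\frac45
\end{array}
\]

\noindent\textbf{Remark 3.} Our lower bounds concern the estimates of Definition \ref{def3}. They are not lower bounds on the running time of general algorithms. They also do not cover a nonlinear final step such as truncation, which our upper bounds do not use.

\section{The case of projection pursuit}\label{se3}

In projection pursuit the inner functions are linear, and polynomial values of $I$ already improve the rate.

\begin{theorem}\label{th2}
Let $p>0$, $C\ge1$, $d\ge2$ and $r\in\N$, and set
\[
\psi_n(I)=\max\left\{\big(n\,I^{1/r}\big)^{-\frac{2p}{2p+d}},\ n^{-\frac{2p}{2p+1}}\right\}.
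\]
Then $\psi_n(I)\lesssim R_n(\PP,I)\llog\psi_n(I)$, uniformly in $I\in\N$. The lower bound holds already for uniformly distributed $X$ and independent standard normal noise.
\end{theorem}

\noindent\textbf{Remark 4.} The two terms agree at $I=n^{r(d-1)/(2p+1)}$. So in the number of repetitions used by Braun, Kohler and Krzy\.zak (2019) one can replace $d$ by $d-1$, and no further reduction of the exponent is possible within Definition \ref{def3}.

\section{Proofs}\label{se4}

\subsection{Approximation of a hierarchical composition model}

We use the notation of Subsection \ref{arch}. Let $\mathcal S_M$ be the set of locally finite linear combinations of elements of $\Phi_M$. The integer translates of $\varphi$ form a partition of unity, and $\varphi$ is refinable. Therefore $\mathcal S_M$ contains the polynomials of degree at most $q$, and $\mathcal S_M\subseteq\mathcal S_{2M}$.

\begin{lemma}\label{le1}
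\textbf{a)} Let $j\in\{0,\dots,q\}$, $\|F\|_{(p-j)}\lesssim1$ and $M\ge1$. Let $P$ be a polynomial of degree at most $q$ with $|F-P|\lesssim M^{j-p}$ on a set $S\subseteq\R^K$. Then $F-P=\sum_{L\text{ dyadic}}F_L$, where $F_L\in\mathcal S_{ML}$ and $|F_L|\lesssim(ML)^{j-p}$ on $S$.

\textbf{b)} We have $\|\tilde g_v\|_{(p)}\lesssim1$, and $\|\partial^\alpha(g_v-\tilde g_v)\|_\infty\lesssim H^{|\alpha|-p}$ for $|\alpha|\le q$.

\textbf{c)} On $[0,1]^d$, the function $\tilde z_v$ has supremum norm and Lipschitz constant $O(1)$. The function $h_v-\tilde h_v$ has supremum norm $O(H^{-p})$ and Lipschitz constant $O(H^{1-p})$.
\end{lemma}

\noindent\textbf{Proof.} a) Let $Q_MF(z)=\sum_k\varphi(Mz-k)P_k(z)$, where $P_k$ is the Taylor polynomial of $F$ of degree $q-j$ at $k/M$. Taylor's theorem gives $\|F-Q_MF\|_\infty\lesssim M^{j-p}$. Take $F_1=Q_MF-P$, and $F_L=Q_{ML}F-Q_{ML/2}F$ for $L\ge2$.

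b) Let $P$ be the Taylor polynomial of $g_v$ of degree $q$ at a point $z_0$. If $z_0$ lies in the support of $\varphi(H\cdot-k)$, then $|\partial^\alpha(\tilde P_{v,k}-P)(z_0)|\lesssim H^{|\alpha|-p}$ for $|\alpha|\le q+1$. This follows from Taylor's theorem and $n^{-p}\le H^{-p}$. The Leibniz rule, applied to $\tilde g_v-P=\sum_k\varphi(H\cdot-k)(\tilde P_{v,k}-P)$, yields
\[
|\partial^\alpha(\tilde g_v-P)(z_0)|\lesssim H^{|\alpha|-p}\qquad(|\alpha|\le q+1).
\]
This proves the second claim. It also shows that the derivatives of $\tilde g_v$ of order $q+1$ are $O(H^{1-s})$, which gives the H\"older condition for points at distance at most $1/H$. At larger distances the H\"older condition follows from that of $g_v$ and the second claim.

c) The first three bounds follow from b) by induction on $v$. The last one is immediate for $p=1$. For $p>1$ it follows by induction from the chain rule and
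\[
\|\nabla g_v(z_v)-\nabla\tilde g_v(\tilde z_v)\|\lesssim\|z_v-\tilde z_v\|^{\min\{p-1,1\}}+H^{1-p}\lesssim H^{1-p}. \tag*{$\Box$}
\]

The next lemma expands the true network around the coarse one. The identity in (\ref{prod}) limits the number of derivatives which a product can contain.

\begin{lemma}\label{le2}
Let $Q\subseteq[0,1]^d$ and $\delta\in(0,1]$. Let $\eta_1,\dots,\eta_V=O(1)$ be numbers such that $\Delta_v=h_v-\tilde h_v-\eta_v$ is $O(\delta)$ on $Q$ for all $v$. Set $\zeta_v=A_v(0,\eta_1,\dots,\eta_{v-1})^T$ and
\[
F_{v,0}(z)=g_v(z+\zeta_v)-\tilde g_v(z)-\eta_v,\qquad F_{v,\alpha}(z)=\partial^\alpha g_v(z+\zeta_v)\quad(1\le|\alpha|\le q).
\]
Then $\|F_{v,\alpha}\|_{(p-|\alpha|)}\lesssim1$, and $F_{v,0}(\tilde z_v)=O(\delta)$ on $Q$. Up to an error $O(\delta^p)$ on $Q$, each $\Delta_v$ is a linear combination, with coefficients $O(1)$, of the products
\begin{equation}\label{prod}
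\prod_{i=1}^kF_{v_i,\alpha_i}(\tilde z_{v_i})\qquad\text{with } 1\le k\le k^*\text{ and }\sum_{i=1}^k|\alpha_i|=k-1 .
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} The norm bounds follow from Lemma \ref{le1} b). With $y_v=A_v(0,\Delta_1,\dots,\Delta_{v-1})^T$ we have $z_v=\tilde z_v+\zeta_v+y_v$, and $y_v=O(\delta)$ on $Q$. By Taylor's theorem,
\[
\Delta_v=\sum_{|\alpha|\le q}\frac{1}{\alpha!}F_{v,\alpha}(\tilde z_v)\,y_v^\alpha+O(\delta^p)\qquad\text{on }Q.
\]
Since $p\ge1$, this gives $F_{v,0}(\tilde z_v)=O(\delta)$.

We now use induction on $v$, starting from $y_1=0$, and insert the expansions of $\Delta_1,\dots,\Delta_{v-1}$ into $y_v^\alpha$. All functions involved are bounded, so the error remains $O(\delta^p)$. A new product consists of $F_{v,\alpha}(\tilde z_v)$ and $|\alpha|$ old products, say with $k_1,\dots,k_{|\alpha|}$ factors. It has $k=1+\sum_lk_l\le(q+1)^v$ factors. Their orders add up to $|\alpha|+\sum_l(k_l-1)=k-1$. \hfill$\Box$

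\begin{lemma}\label{le3}
For each $m\in\HH$ there are $\omega\in\Omega$ and $f\in\F_\omega$ with $|m-f|\llog\varepsilon$ on $[0,1]^d$. Moreover, $\dim\F_\omega\llog J(\varepsilon,H)$ for all $\omega\in\Omega$, where
\[
J(\varepsilon,H)=\begin{cases}
\displaystyle\varepsilon^{-K/p}+\sum_{1\le j\le q:\ \varepsilon<H^{-\kappa_j}}H^{d_j}\,(\varepsilon H^{\kappa_j})^{-K/(p-j)}&\text{in Case A},\\[5mm]
\varepsilon^{-d/p}\,H^{-(p-1)(d-K)}&\text{in Case B}.
\end{cases}
\]
\end{lemma}

\noindent\textbf{Proof.} We begin with a counting argument. Let $k\le k^*$, $0<a_0\le1$ and $p_1,\dots,p_k\ge s$. Assign to each dyadic tuple $(L_1,\dots,L_k)$ the \emph{size} $a_0\prod_iL_i^{-p_i}$. For $l\in\N_0$, at most $O((l+\log n)^k)$ tuples have size larger than $2^{-l}\varepsilon$. Consequently,
\begin{equation}\label{tail}
\#\{\text{tuples of size}>\varepsilon\}\llog1,\qquad \sum_{\text{tuples of size}\,\le\,\varepsilon}\text{size}\ \llog\ \varepsilon .
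\end{equation}
Let $\omega$ be the list associated with $m$. The rounding error $O(1/n)$ is $O(\varepsilon)$, and $\tilde h_v\in\F_\omega$. So it suffices to approximate each $h_v-\tilde h_v$.

\medskip\noindent\emph{Approximation in Case A.} By Lemma \ref{le1} c) we can apply Lemma \ref{le2} with $Q=[0,1]^d$, $\eta_v=0$ and $\delta=H^{-p}$. Here $\delta^p\le\varepsilon$. Put $e_{v,\alpha}=\partial^\alpha(g_v-\tilde g_v)$. Then $F_{v,0}=e_{v,0}$, and $F_{v,\alpha}=\partial^\alpha\tilde g_v+e_{v,\alpha}$ for $\alpha\ne0$. Multiplying out (\ref{prod}) gives terms
\[
\Psi\cdot\prod_{i=1}^ke_{v_i,\alpha_i}(\tilde z_{v_i})
\]
with $\Psi=O(1)$ as in (\ref{featA}). Every factor moved into $\Psi$ has order at least one. Hence the remaining orders $j_i=|\alpha_i|$ satisfy $\sum_ij_i\le k-1$, and in particular $k\ge1$.

Expand each $e_{v_i,\alpha_i}$ by Lemma \ref{le1} a) with $P=0$ and $M=H$. The term belonging to $(L_1,\dots,L_k)$ is $O(\prod_i(HL_i)^{j_i-p})$. If this product exceeds $\varepsilon$, the term lies in $\F_\omega$. By (\ref{tail}), the sum of the other terms is $\llog\varepsilon$.

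\medskip\noindent\emph{Dimension in Case A.} By (\ref{tail}) we may fix $k$, $\Psi$ and all $v_i,j_i,L_i$. By Lemma \ref{le1} c), only $O((HL_i)^K)$ of the functions $\phi_i(\tilde z_{v_i})$ do not vanish identically on $[0,1]^d$. On a cube of side length $1/H$ their number is $O(L_i^K)$. Hence the number of nonzero products (\ref{featA}) is at most of order
\begin{equation}\label{count}
H^{\min\{d,kK\}}\prod_{i=1}^kL_i^K .
\end{equation}
Let $j=\max_ij_i$. If $j=0$, then (\ref{admA}) bounds (\ref{count}) by $\varepsilon^{-K/p}$. If $j\ge1$, then $k\ge j+1$, and (\ref{admA}) implies
\[
\varepsilon<H^{-(k(p-1)+1)}\Big(\prod_iL_i\Big)^{-(p-j)} .
\]
Thus $\varepsilon<H^{-\kappa_j}$, and (\ref{count}) is at most $H^{\min\{d,kK\}}(\varepsilon H^{k(p-1)+1})^{-K/(p-j)}$. This expression is nonincreasing in $k$, because $p-j\le p-1$. Its value at $k=j+1$ is the $j$-th term of $J(\varepsilon,H)$.

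\medskip\noindent\emph{Approximation in Case B.} Let $\delta=\varepsilon^{1/p}<H^{-p}$. Then $\ell=\delta H^{p-1}$ satisfies
\[
\ell^p\le\delta\le\ell\le1 .
\]
The functions $\Lambda$ form a partition of unity. It therefore suffices to approximate on each nonempty set $Q=\operatorname{supp}(\Lambda)\cap[0,1]^d$ by combinations of the products (\ref{featB}) without the factor $\Lambda$. Fix $x_Q\in Q$ and set $\eta_v=(h_v-\tilde h_v)(x_Q)$. By Lemma \ref{le1} c) we have $\Delta_v=O(H^{1-p}\ell)=O(\delta)$ on $Q$, so Lemma \ref{le2} applies. The constant $\eta_v$ is of the required form.

Let $P_{v,\alpha}$ be the Taylor polynomial of $F_{v,\alpha}$ of degree $q-|\alpha|$ at $\tilde z_v(x_Q)$. The set $\tilde z_v(Q)$ has diameter $O(\ell)$, and on it
\[
|F_{v,\alpha}-P_{v,\alpha}|\lesssim\ell^{p-|\alpha|},\qquad |P_{v,\alpha}|\lesssim1,\qquad|P_{v,0}|\lesssim\delta+\ell^p\lesssim\delta .
\]
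Expand $F_{v,\alpha}-P_{v,\alpha}$ by Lemma \ref{le1} a) with $M=1/\ell$, and multiply out (\ref{prod}). A resulting term has some polynomial factors, of which $k_0$ have order $\alpha=0$. It has $k\ge0$ further factors, with orders $j_i$ and levels $L_i$. As in Case A, $\sum_ij_i\le k+k_0-1$.

Terms with $k=0$ are of the required form. A term with $k\ge1$ is $O(a)$, where $a=\delta^{k_0}\prod_i(\ell/L_i)^{p-j_i}$. With $\bar L_i=\min\{L_i,\ell/\delta\}\ge1$ we get
\[
a\le\delta^{k_0-\sum_ij_i}\prod_i(\ell/\bar L_i)^p\le\delta^{1-k}\ell^{kp}\prod_i\bar L_i^{-p}\le\ell^p\prod_i\bar L_i^{-p}.
\]
If $a>\varepsilon=\delta^p$, then $\prod_i\bar L_i<\ell/\delta$. In this case $\bar L_i=L_i$ for all $i$ and $\prod_iL_i<H^{p-1}$, so the term is of the required form. By (\ref{tail}), the sum of the other terms is $\llog\varepsilon$.

\medskip\noindent\emph{Dimension in Case B.} There are $O(\ell^{-d})$ sets $Q$. On each of them only $O(L_i^K)$ of the functions $\phi_i(\tilde z_{v_i})$ do not vanish identically. Hence $\dim\F_\omega\llog\ell^{-d}H^{(p-1)K}=J(\varepsilon,H)$. \hfill$\Box$

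\subsection{Auxiliary results}

The next two lemmas relate $I$-linear estimates to approximation by $I$ linear spaces, in both directions.

\begin{lemma}\label{le4}
Let $\mathcal M\in\{\HH,\PP\}$. Let $\F_\omega$ $(\omega\in\Omega)$ be finitely many linear spaces of continuous functions on $[0,1]^d$, each of dimension at most $J\ge1$. Assume that each $m\in\mathcal M$ is within uniform distance $\varepsilon\le1$ of one of them. Then the estimate of Subsection \ref{est} satisfies, under (\ref{noise}) and for $m\in\mathcal M$,
\[
\EXP\int|m_n-m|^2\,d\PROB_X\lesssim\varepsilon^2+(\log n)^5\,\frac{J+\log|\Omega|}{n}.
\]
\end{lemma}

\noindent\textbf{Proof.} We use Theorem 11.5 in Gy\"orfi et al.\ (2002). It concerns responses bounded by $\beta\ge1$ and the least squares estimate, truncated at $\pm\beta$, over a class $\mathcal G$ whose subgraphs have VC dimension $\nu\ge1$. The risk of this estimate is at most $O(\beta^4\log(2n\beta)\,\nu/n)$ plus twice the squared $L_2(\PROB_X)$ distance of the regression function from $\mathcal G$.

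The subgraphs of one $\F_\omega$ have VC dimension at most $J+1$. If the union shatters $\nu>J+1$ points, Sauer's lemma gives $2^\nu\le|\Omega|(e\nu/(J+1))^{J+1}$. Hence $\nu\lesssim J+\log|\Omega|$. By (\ref{noise}) and the boundedness of $\mathcal M$, the regression function of $T_{\beta_n}Y$ differs from $m$ by at most $1/n$. The approximant of $m$ is bounded by $\beta_n$. Therefore $\hat f$ satisfies the asserted bound.

For the second step we use a leave-one-out argument as in Forster and Warmuth (2002). Condition on the first half of the sample. Index the second half by $1,\dots,n'$, and add an independent copy $(X_0,Y_0)$. Let $\mathbf Y=(Y_i)_{i=0}^{n'}$ and $\mathbf m=(m(X_i))_{i=0}^{n'}$. Let $\Pi$ be the orthogonal projection onto $\{(f(X_i))_{i=0}^{n'}:f\in\F_{\hat\omega}\}$. Then $m_n(X_0)=(\Pi\mathbf Y)_0-\Pi_{00}Y_0$. By exchangeability, the conditional risk equals
\[
\frac1{n'+1}\EXP\sum_{i=0}^{n'}\big((\Pi\mathbf Y)_i-\Pi_{ii}Y_i-m(X_i)\big)^2\le\frac2{n'+1}\EXP\Big\{\|\Pi\mathbf Y-\mathbf m\|^2+\sum_i\Pi_{ii}^2Y_i^2\Big\}.
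\]
We have $\EXP\{Y^2|X\}\lesssim1$ and $\sum_i\Pi_{ii}^2\le\operatorname{tr}\Pi\le J$. So the last expectation is at most $\EXP\|\Pi\mathbf m-\mathbf m\|^2+O(J)$. Since $\hat f\in\F_{\hat\omega}$, the conditional risk is at most $2\int|\hat f-m|^2d\PROB_X+O(J/n)$. \hfill$\Box$

\medskip
In the next two lemmas $E$ is a measurable subset of $[0,1]^d$. Norms, inner products and distances of functions refer to $L_2(E)$ with Lebesgue measure.

\begin{lemma}\label{le5}
Let $a,b>0$, and let $m_\xi$ be a random element of $\mathcal M$ with $\|m_\xi\|_\infty\le a$. Assume that
\[
\PROB\{\dist(m_\xi,\U)\le2ba\}\le\frac1{2I}
\]
for every subspace $\U\subseteq L_2(E)$ of dimension at most $21na^2+\log(2I)+1$. Then $R_n(\mathcal M,I)\ge b^2a^2/2$.
\end{lemma}

\noindent\textbf{Proof.} Let the $X_i$ be uniformly distributed, and let $\mathbf Y=\mathbf m+\mathbf e$ with $\mathbf m=(m_\xi(X_i))_{i=1}^n$ and a standard normal vector $\mathbf e$. Here $\xi$, $\mathbf e$, $Z$ and the design are independent. Condition on the design and on $Z$, and fix $\omega$. Set $By=\sum_{i=1}^ny_iw_{\omega,i}$. By the union bound it suffices to show that the event
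\[
\mathcal E=\{\|w_{\omega,0}+B\mathbf Y-m_\xi\|\le ba\}
\]
has probability at most $1/(2I)$.

Suppose that some $w_{\omega,i}$ is not in $L_2(E)$. Then the set of $y$ with $w_{\omega,0}+By\in L_2(E)$ is empty or a proper affine subspace, and $\PROB(\mathcal E)=0$. Otherwise we use the singular value decomposition of $B:\R^n\to L_2(E)$. Write $B=B_1+B_2$, where $B_1$ contains the singular values larger than $b/\sqrt n$, and let $k$ be the rank of $B_1$.

Assume first $k\ge21na^2+\log(2I)$, and project onto the range of $B_1$. On $\mathcal E$, the $k$ corresponding coordinates of $\mathbf e$ lie in a ball of radius $a\sqrt n$ whose center depends only on $\xi$. Bounding the normal density by $(2\pi)^{-k/2}$ gives
\[
\PROB(\mathcal E)\le(e\,na^2/k)^{k/2}\le e^{-k}\le1/(2I).
\]

For smaller $k$, let $\U$ be spanned by the range of $B_1$ and by $w_{\omega,0}+B_2\mathbf e$. This space is independent of $\xi$ and has dimension at most $k+1$. Since $\|B_2\mathbf m\|\le ba$, the event $\mathcal E$ implies $\dist(m_\xi,\U)\le2ba$. The assumption, applied conditionally on $\mathbf e$, completes the proof. \hfill$\Box$

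\subsection{Compositions which are far from linear spaces}

\begin{lemma}\label{le6}
Let $p\ge1$, $C\ge1$, $d>K$, $j\in\N$ and $V\ge2j+2^j$. There are constants $b,c_2,c_3>0$ with the following property. For all $H\in\N$ and all real $G\ge H$ there are a set $E$, a number
\[
a\asymp G^{-p}\min\{1,GH^{-p}\}^j
\]
and a random $m_\xi\in\HH$ with $\|m_\xi\|_\infty\le a$, such that
\[
\PROB\{\dist(m_\xi,\U)\le2ba\}\le2\exp(-c_2H^K)
\]
for every subspace $\U\subseteq L_2(E)$ of dimension at most $c_3D$, where
\[
D=G^K\max\{H,GH^{1-p}\}^{d_j-K}.
\]
\end{lemma}

\noindent\textbf{Proof.} \emph{Step 1: construction.} Let $B_0=\{1,\dots,K\}$. Choose sets $B_1,\dots,B_j$ of $K$ coordinates each such that $B_0\cup\dots\cup B_j=\{1,\dots,d_j\}$, and write $x_{B_l}$ for the corresponding subvector of $x$. Let $\chi:\R^K\to[0,1]$ be infinitely differentiable, supported in $(0,1)^K$, and equal to one on $[1/8,7/8]^K$. For $k\in\{0,\dots,H-1\}^K$ choose independently
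\begin{itemize}
\item uniformly distributed signs $\sigma_{0,k},\dots,\sigma_{j,k}$,
\item a frequency $\nu_k$, uniformly distributed on $[4G,5G]^K$,
\item slopes $\beta_{l,k}\in\R^{B_l}$ $(1\le l\le j)$, whose coordinates in $B_0$ are zero and whose other coordinates are independent and uniformly distributed on $[0,1]$.
\end{itemize}
We group these variables into the $N=(j+1)H^K$ independent components $\xi_{0,k}=(\sigma_{0,k},\nu_k)$ and $\xi_{l,k}=(\sigma_{l,k},\beta_{l,k})$ of $\xi$. For a small constant $c_0>0$ let $\lambda=c_0\min\{H^{-p},1/G\}$ and
\begin{align*}
g(z)&=c_0G^{-p}\sum_k\sigma_{0,k}\,\chi(Hz-k)\cos(\nu_k^Tz),\\
s_l(z)&=\lambda\sum_k\sigma_{l,k}\,\chi(Hz-k),\\
\mu_l(z)&=c_0H^{-p}\sum_k\chi(Hz-k)\,\beta_{l,k}^T(Hz-k).
\end{align*}
With $e_1=(1,0,\dots,0)^T\in\R^K$ define
\[
m_\xi(x)=\sum_{\rho\in\{-1,1\}^j}\rho_1\cdots\rho_j\;g\Big(x_{B_0}+e_1\sum_{l=1}^j\big(\mu_l(x_{B_l})+\rho_ls_l(x_{B_l})\big)\Big).
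\]
The derivatives of any fixed order $i$ are $O(c_0G^{i-p})$ for $g$, and $O(c_0H^{i-p})$ for $s_l$ and $\mu_l$. We fix $c_0$ so small that all these functions are $(p,1)$-smooth, that the sum multiplying $e_1$ is at most $1/(8H)$ in absolute value, and that $5G\lambda\le1$. Then $m_\xi\in\HH$, with $2j+2^j$ components. Since $m_\xi$ is a mixed difference of $g$ of order $j$,
\[
\|m_\xi\|_\infty\le(2\lambda)^j\|\partial_1^jg\|_\infty\le c_4\lambda^jG^{j-p}=:a .
\]
Set $f_\xi=m_\xi/a$.

\medskip\noindent\emph{Step 2: local form.} Let $E$ be the set of $x\in[0,1]^d$ for which every coordinate of $Hx$ has fractional part in $[1/4,3/4]$. Partition $E$ into sets $E_{\mathbf k}$, $\mathbf k\in\{0,\dots,H-1\}^{d_j}$, according to the integer parts of the first $d_j$ coordinates of $Hx$. Fix $\mathbf k$, and write $k_l=\mathbf k_{B_l}$ and $\nu=\nu_{k_0}$.

On $E_{\mathbf k}$ only one term in each of the sums defining $g$, $s_l$ and $\mu_l$ contributes, and its factor $\chi$ equals one. The identity
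\[
\sum_\rho\rho_1\cdots\rho_j\exp\Big(\mathrm i\,\nu^{(1)}\sum_l\rho_ls_l\Big)=\prod_l2\,\mathrm i\sin(\nu^{(1)}s_l)
\]
therefore gives
\begin{equation}\label{local}
f_\xi(x)=\Big(\prod_{l=0}^j\sigma_{l,k_l}\Big)\,\alpha_{\mathbf k}\cos(\theta_{\mathbf k}^Tx+\vartheta_{\mathbf k})\qquad(x\in E_{\mathbf k}).
\end{equation}
Here $\alpha_{\mathbf k}$, $\theta_{\mathbf k}$ and $\vartheta_{\mathbf k}$ do not depend on the signs, and
\[
\alpha_{\mathbf k}=\frac{c_0G^{-p}\,(2\sin(\nu^{(1)}\lambda))^j}{a}\asymp1,\qquad
\theta_{\mathbf k}=\big(\nu,\ c_0H^{1-p}\nu^{(1)}\bar\beta,\ 0\big)\in\R^K\times\R^{d_j-K}\times\R^{d-d_j}.
\]
The vector $\bar\beta$ is the sum of the slopes $\beta_{l,k_l}$. It is independent of $\nu$, and it has a density bounded by one.

In the first coordinate, $E_{\mathbf k}$ is an interval of length $1/(2H)$, and $\nu^{(1)}\ge4H$. So the squared cosine has mean at least $1/4$ on $E_{\mathbf k}$. Hence, for some constant $b>0$,
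\begin{equation}\label{p1}
\|f_\xi\|\ge8b\qquad\text{for all }\xi .
\end{equation}
By (\ref{local}), each component of $\xi$ affects $f_\xi|_E$ only on a fixed set of measure at most $H^{-K}$. Since $|f_\xi|\le1$, we get
\begin{equation}\label{p2}
\|f_\xi-f_{\xi'}\|^2\le4H^{-K}\,d_{\mathrm{Ham}}(\xi,\xi'),
\end{equation}
where $d_{\mathrm{Ham}}$ counts the components in which $\xi$ and $\xi'$ differ.

\medskip\noindent\emph{Step 3: second moments.} We show
\begin{equation}\label{p3}
\EXP\langle f_\xi,u\rangle^2\lesssim\|u\|^2/D\qquad(u\in L_2(E)).
\end{equation}
Let $u_{\mathbf k}$ be $u1_{E_{\mathbf k}}$ integrated over the last $d-d_j$ coordinates, so that $\sum_{\mathbf k}\|u_{\mathbf k}\|_{L_2(\R^{d_j})}^2\le\|u\|^2$. We regard $\theta_{\mathbf k}$ as an element of $\R^{d_j}$. Distinct values of $\mathbf k$ differ in some $k_l$, so their sign products in (\ref{local}) are uncorrelated. Therefore
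\[
\EXP\langle f_\xi,u\rangle^2\lesssim\sum_{\mathbf k}\EXP\Big|\int_{\R^{d_j}}u_{\mathbf k}(x)\,e^{\mathrm i\theta_{\mathbf k}^Tx}\,dx\Big|^2 .
\]
We bound each summand in two ways. First, $\theta_{\mathbf k}$ has a density which is $O(G^{-K}(GH^{1-p})^{K-d_j})$. By Plancherel's theorem, the summand is at most of this order times $\|u_{\mathbf k}\|_{L_2}^2$.

Second, write $x=(x',y)$ with $x'\in\R^K$. On the support of $u_{\mathbf k}$, the variable $y$ lies in a cube of volume at most $H^{K-d_j}$. By the Cauchy--Schwarz inequality in $y$ and Plancherel's theorem in $x'$, the summand is at most
\[
H^{K-d_j}\int\EXP\Big|\int u_{\mathbf k}(x',y)\,e^{\mathrm i\nu^Tx'}dx'\Big|^2dy\lesssim H^{K-d_j}G^{-K}\|u_{\mathbf k}\|_{L_2}^2 .
\]
The smaller of the two bounds yields (\ref{p3}).

\medskip\noindent\emph{Step 4: concentration.} Let $\Pi$ be the orthogonal projection onto $\U$. By (\ref{p3}) we have $\EXP\|\Pi f_\xi\|^2\lesssim c_3$. For small $c_3$, Markov's inequality and (\ref{p1}) show that
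\[
S=\{\xi:\dist(f_\xi,\U)\ge4b\}
\]
has probability at least $1/2$. Let $S'=\{\xi:\dist(f_\xi,\U)\le2b\}$. By (\ref{p2}), the Hamming distance between $S$ and $S'$ is at least $\Delta=b^2H^K$.

The function $F(\xi)=d_{\mathrm{Ham}}(\xi,S)$ changes by at most one when one component of $\xi$ is changed. By McDiarmid (1989), each one-sided deviation of $F$ from its mean by $y\ge0$ has probability at most $\exp(-2y^2/N)$. Since $F=0$ on $S$ and $F\ge\Delta$ on $S'$,
\[
\PROB(S)\,\PROB(S')\le\exp\Big(-\frac{2(\EXP F)^2+2(\Delta-\EXP F)_+^2}{N}\Big)\le\exp(-\Delta^2/N).
\]
This is the assertion with $c_2=b^4/(j+1)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th1} and Corollary \ref{co1}}

Since $\kappa_j+(p-j)(p-1)=p^2$, the definitions imply
\begin{gather}
\gamma_j(t)-2p^2t=2(p-j)\big(u_j(t)-(p-1)t\big),\label{id1}\\
d_jt+Ku_j(t)\ge1-\gamma_j(t),\quad\text{with equality if }u_j(t)>0.\label{id2}
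\end{gather}
The first line of (\ref{gamma}) equals $2p^2t+\frac{2p}{2p+d}(1-t/t_0)$. From $d_j\le d$ we get $u_j(t_0)\ge(p-1)t_0$, and from $d>K$ we get $2p^2t_0<2p/(2p+K)$. Hence $\gamma(t_0)=2p^2t_0$. So $\gamma$ is continuous, positive and piecewise linear.

\medskip\noindent\emph{Upper bound.} For $t\ge1/(2p+K)$ we have $\gamma(t)=2p/(2p+K)$, because $\kappa_j\ge p$ and $p^2\ge p$. Since $R_n$ is nonincreasing in $I$, we may assume $\tau\le K/(2p+K)$. Set
\[
H=\big\lfloor(n^\tau/(c_1\log n))^{1/K}\big\rfloor,\qquad t=\frac{\log H}{\log n},\qquad\varepsilon=n^{-\gamma(t)/2}.
\]
Then $|\Omega|\le I_n$ by (\ref{card}), and $\log|\Omega|\le n^{K/(2p+K)}\le n\varepsilon^2$. Furthermore $|t-\tau/K|\lesssim\log\log n/\log n$, so $\varepsilon^2\llog n^{-\gamma(\tau/K)}$. By Lemmas \ref{le3} and \ref{le4}, it remains to show $J(\varepsilon,H)\lesssim n^{1-\gamma(t)}$.

If $t<t_0$, then $\gamma(t)>2p^2t$. So we are in Case B, and $J(\varepsilon,H)=n^{1-\gamma(t)}$ by (\ref{gamma}).

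If $t\ge t_0$, we are in Case A, and $\varepsilon^{-K/p}\le n^{1-\gamma(t)}$ because $\gamma(t)\le2p/(2p+K)$. The $j$-th term of $J(\varepsilon,H)$ is present only if $2\kappa_jt<\gamma(t)$. Since $\gamma(t)\le\gamma_j(t)$, this forces $u_j(t)>0$. By (\ref{id2}), the logarithm of this term to the base $n$ is
\[
d_jt+\frac{K}{p-j}\Big(\frac{\gamma(t)}2-\kappa_jt\Big)\le d_jt+Ku_j(t)=1-\gamma_j(t)\le1-\gamma(t).
\]

\noindent\emph{Lower bound.} Now let $t=\tau/K$ and $j\le j^*$. Put $H=\lceil c_5n^t\rceil$, with $c_5\ge1$ so large that $2\exp(-c_2H^K)\le1/(2I_n)$. For $G\ge H$ take $m_\xi$, $a$ and $D$ from Lemma \ref{le6}. Since $D\ge H^{K+1}$, we have $\log(2I_n)+1\le c_3D/2$. Let $a'=\min\{a,(c_3D/(42n))^{1/2}\}$. Lemma \ref{le5} applies to $(a'/a)\,m_\xi\in\HH$ with $a'$ in place of $a$, and gives
\begin{equation}\label{lb}
R_n(\HH,I_n)\gtrsim\min\{a^2,D/n\}.
\end{equation}
We distinguish four cases.
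\begin{enumerate}
\item Let $t<t_0$. Take $j=\lceil d/K\rceil$, so that $d_j=d$, and $G=\max\{H^p,n^{\gamma(t)/(2p)}\}\asymp n^{\gamma(t)/(2p)}$. Then $a^2\asymp n^{-\gamma(t)}$ and $D=G^dH^{-(p-1)(d-K)}\asymp n^{1-\gamma(t)}$.
\item Let $t\ge t_0$ and $\gamma(t)=2p^2t$. Take the same $j$ and $G=H^p$. Then $a^2\asymp n^{-2p^2t}$, and $D=H^{d+(p-1)K}\ge n^{1-2p^2t}$ because $t\ge t_0$.
\item Let $t\ge t_0$ and $\gamma(t)=\gamma_j(t)$ for some $1\le j\le q$. Then $\gamma_j(t)\le2p^2t$, so $u_j(t)\le(p-1)t$ by (\ref{id1}). Take $G=Hn^{u_j(t)}$, which lies in $[H,H^p]$. Then $a^2\asymp(G^{j-p}H^{-pj})^2\asymp n^{-\gamma_j(t)}$, and $D=H^{d_j}n^{Ku_j(t)}\ge n^{1-\gamma_j(t)}$ by (\ref{id2}).
\item Let $\gamma(t)=2p/(2p+K)$. The class $\HH$ contains all $(p,C)$-smooth functions of the first $K$ coordinates. For these, with uniform design and standard normal noise, every estimate has maximal risk $\gtrsim n^{-2p/(2p+K)}$ (Stone (1982); cf.\ the proof of Theorem 3.2 in Gy\"orfi et al.\ (2002)).
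\end{enumerate}
In the first three cases (\ref{lb}) gives the assertion. This proves Theorem \ref{th1}.

\medskip\noindent\emph{Proof of Corollary \ref{co1}.} Let $t^*=p/((2p-1)(2p+K))$. From $p^2\ge2p-1$ and $d>K$ we get $t^*>t_0$. For $t\ge t^*$, both $2p^2t$ and all $\gamma_j(t)$ are at least $2(2p-1)t\ge2p/(2p+K)$. Hence $\gamma(t)=2p/(2p+K)$.

It remains to show $\gamma(t)<2p/(2p+K)$ for $t<t^*$. For $t\le t_0$ this follows from $\gamma(t)\le2p^2t_0$. Let $t_0<t<t^*$. If $p=1$, then $\gamma(t)\le2t<2/(2+K)$. If $p>1$, then $d_1=2K$ and
\[
\gamma(t)\le\gamma_1(t)=\max\Big\{2(2p-1)t,\ \frac{2(p-1)+2Kt}{2(p-1)+K}\Big\}.
\]
Both terms are strictly increasing in $t$. They reach $2p/(2p+K)$ at $t^*$ and at $1/(2p+K)>t^*$, respectively. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}

The lower bound $n^{-2p/(2p+1)}$ holds for all estimates, as in case 4 above, and $R_n$ is nonincreasing in $I$. So we may assume $I\le n^{r(d-1)/(2p+1)}$. Set
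\[
M=(nI^{1/r})^{1/(2p+d)},\qquad\rho=I^{-1/(r(d-1))}.
\]
Then $\psi_n(I)=M^{-2p}$, $M\le n^{1/(2p+1)}$ and $M\rho\ge1$.

\medskip\noindent\emph{Upper bound.} The unit sphere of $\R^d$ has an $O(\rho)$-net with at most $I^{1/r}$ points. For a point $\mathbf b$ of the net, choose orthonormal coordinates with first axis $\mathbf b$. Consider the tensor product hat functions with mesh $1/M$ along $\mathbf b$ and mesh $1/(M\rho)$ along the other axes. Only $O(M(M\rho)^{d-1})=O(nM^{-2p})$ of their supports meet $[0,1]^d$. Let $\mathcal G_{\mathbf b}$ be spanned by the products of these hat functions with polynomials of degree at most $q$.

If $\|a_l-\mathbf b\|\lesssim\rho$, then $a_l^Tx$ varies by $O(1/M)$ on each of these supports. By Taylor's theorem, $g_l(a_l^Tx)$ is within $O(M^{-p})$ of a polynomial of degree at most $q$ there. The hat functions form a partition of unity, so $g_l(a_l^Tx)$ is within uniform distance $O(M^{-p})$ of $\mathcal G_{\mathbf b}$. We apply Lemma \ref{le4} to the at most $I$ spaces $\mathcal G_{\mathbf b_1}+\dots+\mathcal G_{\mathbf b_r}$ and obtain $R_n(\PP,I)\llog M^{-2p}$.

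\medskip\noindent\emph{Lower bound.} Let $N=\lceil c_6M\rceil$, $a=c_7N^{-p}$, $b=1/(8r)$ and $E=[0,1]^d$. Let $\xi_1,\dots,\xi_r$ be independent and uniformly distributed on $\{1,\dots,N\}^d$. For a small constant $c_7\le1$, not depending on $c_6$, the function
\[
m_\xi(x)=\frac ar\sum_{l=1}^r\cos(2\pi\xi_l^Tx)
\]
belongs to $\PP$, and $\|m_\xi\|_\infty\le a$. The functions $\phi_\nu(x)=\sqrt2\cos(2\pi\nu^Tx)$, $\nu\in\{1,\dots,N\}^d$, are orthonormal, and $\langle m_\xi,\phi_{\xi_l}\rangle\ge a/(\sqrt2\,r)$.

Let $\Pi$ be the orthogonal projection onto a space $\U$. If $\dist(m_\xi,\U)\le2ba$, then for every $l$
\[
a\,\|\Pi\phi_{\xi_l}\|\ge\langle\Pi m_\xi,\phi_{\xi_l}\rangle\ge\frac a{\sqrt2\,r}-\frac a{4r}\ge\frac a{4r}.
\]
Since $\sum_\nu\|\Pi\phi_\nu\|^2\le\dim\U$, at most $16r^2\dim\U$ frequencies satisfy $\|\Pi\phi_\nu\|\ge1/(4r)$. Hence
\[
\PROB\{\dist(m_\xi,\U)\le2ba\}\le\big(16r^2\dim\U/N^d\big)^r .
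\]
We have $na^2\gtrsim n^{1/(2p+1)}$ and $\log(2I)\lesssim\log n$. So the spaces in Lemma \ref{le5} have dimension at most $22na^2$. For them the last bound is at most
\[
\big(352\,r^2\,n\,N^{-(2p+d)}\big)^r\le\big(352\,r^2\,c_6^{-(2p+d)}\big)^r/I\le1/(2I),
\]
provided $c_6$ is large. Lemma \ref{le5} gives $R_n(\PP,I)\gtrsim a^2\gtrsim M^{-2p}$. \hfill$\Box$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans.\ Inform.\ Theory} 39, 930--945.

Barzilai, D. (2026). A distribution-free separation between learned and fixed features. arXiv:2610.25335.

Bauer, B., and Kohler, M. (2019). On deep learning as a remedy for the curse of dimensionality in nonparametric regression. \emph{Ann.\ Statist.} 47, 2261--2285.

Bonito, A., Cohen, A., DeVore, R., Guignard, D., Jantsch, P., and Petrova, G. (2021). Nonlinear methods for model reduction. \emph{ESAIM Math.\ Model.\ Numer.\ Anal.} 55, 507--531.

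Braun, A., Kohler, M., and Krzy\.zak, A. (2019). Analysis of the rate of convergence of neural network regression estimates which are easy to implement. arXiv:1912.05436.

Donoho, D. L., and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. \emph{Ann.\ Statist.} 26, 879--921.

Forster, J., and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. \emph{J.\ Comput.\ System Sci.} 64, 76--102.

Friedman, J. H., and Stuetzle, W. (1981). Projection pursuit regression. \emph{J.\ Amer.\ Statist.\ Assoc.} 76, 817--823.

Ganguli, A., and Constantinescu, E. (2026). A function-space dichotomy for compositional learning: exponential sub-optimality of the neural tangent kernel. arXiv:2607.06382.

Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

Hayakawa, S., and Suzuki, T. (2020). On the minimax optimality and superiority of deep neural network learning over sparse parameter spaces. \emph{Neural Networks} 123, 343--361.

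Horowitz, J. L., and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. \emph{Ann.\ Statist.} 35, 2589--2619.

Juditsky, A. B., Lepski, O. V., and Tsybakov, A. B. (2009). Nonparametric estimation of composite functions. \emph{Ann.\ Statist.} 37, 1360--1404.

Kohler, M., and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann.\ Statist.} 49, 2231--2249.

Marton, K. (1986). A simple proof of the blowing-up lemma. \emph{IEEE Trans.\ Inform.\ Theory} 32, 445--446.

McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann.\ Statist.} 48, 1875--1897.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Soviet Math.\ Dokl.} 4, 240--243.

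Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann.\ Statist.} 10, 1040--1053.

Suzuki, T., and Nitanda, A. (2021). Deep learning is adaptive to intrinsic dimensionality of model smoothness in anisotropic Besov space. \emph{Advances in Neural Information Processing Systems} 34.

Temlyakov, V. N. (1998). Nonlinear Kolmogorov widths. \emph{Math.\ Notes} 63, 785--795.

Vovk, V. (2001). Competitive on-line statistics. \emph{Internat.\ Statist.\ Rev.} 69, 213--248.

\endgroup
\end{document}
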